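# The Price of Forgetting: Worst-Case Guarantees for Inverse-MSE Forecast Combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting forecasts by the inverse of their past mean squared error is a standard benchmark in forecast combination. We determine what this rule guarantees on arbitrary bounded data. With an expanding window, exponential discounting, or any other log-convex memory kernel, the mean squared forecasting error (MSFE) of the combination is at most the harmonic mean of the experts' MSFEs. The remainder vanishes with the effective sample size and does not depend on the number $K$ of experts. For the expanding window, the harmonic mean is the exact worst case at every vector of expert MSFEs. Rolling windows lose this guarantee, however long they are. Their worst-case ratio to the harmonic mean is $(\frac14+o(1))\log K$, and it is reached by stationary $\varphi$-mixing errors with identically distributed experts. More generally, a log-concave kernel whose tail decays at rate $\lambda$ has ratio $(\frac14+o(1))\log\min\{K,\lambda\}$. In terms of the weighted expert loss, log-convex kernels asymptotically never lose to simple averaging, while the worst-case factor of a long rolling window is exactly $K\log K/(K-1)$.

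## 1 Introduction

A forecaster with access to many models must decide how their track records should translate into weights. One of the oldest answers, due to Bates and Granger (1969), makes each weight inversely proportional to the model's past mean squared error (MSE). The rule needs neither a covariance estimate nor a learning rate. Since relative performance changes over time, the MSE is usually computed on a rolling window or with discounting.

Ballarin, Grigoryeva and Li (2025) compare the rolling version, RollMSE, with Follow-the-Leader and Hedge on ensembles of $K=1000$ reservoir models. They prove regret bounds for the online learning methods, and they group RollMSE with simple averaging as a "direct" benchmark for which no guarantee is given. Their comparison raises a question. *What do inverse-MSE weights guarantee on an arbitrary sequence, and does the guarantee survive a rolling window and a large ensemble?* Regret to the best expert cannot answer it, because this regret is linear even when the errors are constant in time.

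In this work, we show that the right benchmark is the harmonic mean of the experts' MSFEs, and that attaining it depends on how old errors are forgotten. First, every log-convex memory kernel attains it, with a finite-sample remainder free of $K$ (Theorem 3.1). Second, we find the price of forgetting faster, including its leading constant (Theorem 3.2). Among log-concave kernels, the price stays bounded in $K$ exactly when the tail is no lighter than exponential. Every finite window, tapered or not, pays $(\frac14+o(1))\log K$, and no nonincreasing kernel pays more. Third, RollMSE pays this price already on stationary mixing data, where it can be worse by that factor than *every one* of its experts (Theorem 3.3). Finally, we make the comparison with simple averaging exact for the weighted loss used in regret analysis (Theorem 3.4).

Inverse-MSE weights are surveyed by Timmermann (2006) and Wang et al. (2023), and their discounted form was popularized by Stock and Watson (2004). Their classical justification assumes unbiased, uncorrelated errors with stable variances. Rolling and exponential windows have been compared under stochastic models of structural change, for instance by Eklund, Kapetanios and Price (2010) for estimating a mean. Oracle inequalities and regret bounds concern other rules, chiefly exponential weights (Yang, 2004; Cesa-Bianchi and Lugosi, 2006; Chernov and Zhdanov, 2010). Even-Dar et al. (2008) study regret to the average expert. We are not aware of an earlier individual-sequence analysis of inverse-MSE weights.

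The closest negative results concern bounded recall. Zapechelnyuk (2008) and Schneider and Vodrahalli (2024) show that regret matching and mean-based rules such as Hedge, run on a flat window, can have linear regret to the best expert. For inverse-MSE weights that conclusion holds with any memory, so it does not distinguish between kernels. Our results do distinguish between them, with matching upper and lower bounds.

Several ingredients of the proofs are classical. Theorem 3.1 combines the be-the-leader argument (Kalai and Vempala, 2005) with a theorem of Kaluza (1928). Passing to the inverse filter resembles the multiplier argument of Zames and Falb (1968). Borsos, Krause and Levy (2018) analyze a related closed-form leader in importance sampling. Theorem 3.2 uses the covering argument behind the one-sided maximal inequality of Riesz (1932).

Section 2 defines the combination rules. Section 3 states the results, and Section 4 concludes. Auxiliary results are in Appendix A and the main proofs are in Appendix B.

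**Notation.** We write $[n]=\{1,\dots,n\}$. Operations on vectors in $\mathbb R^K$ are entrywise, and $\langle x\rangle=K^{-1}\sum_k x^{(k)}$. For $x\ge0$, the harmonic and geometric means are $H(x)=1/\langle 1/x\rangle$ and $G(x)=\exp\langle\log x\rangle$, both set to zero if some entry vanishes. They are concave and positively homogeneous, hence superadditive, and $H(x)\le G(x)\le\langle x\rangle$. The constant $C$ and the constants in $O(\cdot)$ are absolute.

## 2 Preliminaries

### 2.1 General Setup

There are $K\ge2$ experts making one-step-ahead forecasts. At round $t$, expert $k$ has error $e_t^{(k)}=Y_{t+1}-\widehat Y^{(k)}_{t+1}$ and loss $\ell_t^{(k)}=(e^{(k)}_t)^2$. Given weights $\omega_t$ in the simplex, the combined forecast has error $\bar e_t=\omega_t^\top e_t$. We set

$$
\mathrm{MSFE}_T=\frac1T\sum_{t=1}^T\bar e_t^{\,2},\qquad m=\frac1T\sum_{t=1}^T\ell_t\in\mathbb R^K .
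$$

**Assumption 1 (Bounded errors).** $|e_t^{(k)}|\le1$ for all $t$ and $k$.

This is the bounded-loss condition of Ballarin et al. (2025), and it is our only assumption on the data.

### 2.2 Inverse-MSE Weights

A *kernel* is a sequence $1=\kappa_0\ge\kappa_1\ge\dots\ge0$ with $\kappa_1>0$. Its effective sample size at time $t$ is $s_t=\sum_{j=0}^{t-1}\kappa_j$. Fix $\varepsilon>0$ and put $B=1+\varepsilon$. The weights are uniform at $t=1$, and for $t\ge2$

$$
\omega_t^{(k)}\propto\big(\mathrm{MSE}^{(k)}_t+\varepsilon\big)^{-1},\qquad 
\mathrm{MSE}_t=\frac{\sum_{j=1}^{t-1}\kappa_j\ell_{t-j}}{\sum_{j=1}^{t-1}\kappa_j}. \tag{1}
$$

The expanding window has $\kappa_j=1$, and discounting has $\kappa_j=\delta^j$. The choice $\kappa_j=\mathbf 1\{j\le r\}$ gives RollMSE as defined in Appendix D of Ballarin et al. (2025). A kernel is *log-convex* if $\kappa_j^2\le\kappa_{j-1}\kappa_{j+1}$ for all $j\ge1$.

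**Remark 2.1.** Short windows fail for an elementary reason. Take $r=4$ and let five equal groups of experts make a unit error in turn. Every expert has MSFE $1/5$. RollMSE always favors the group about to err, so its MSFE is close to $1$ when $\varepsilon$ is small. Our interest is in what remains when the memory is long.

To separate the form of a memory from its length, call $\psi:[0,\infty)\to[0,1]$ a *shape* if it is nonincreasing, $\psi(0)=\psi(0+)=1$ and $\int_0^\infty\psi=1$. At length $r$ it defines the kernel $\kappa_j=\psi(j/r)$.

**Definition 2.1.** The *price* of a shape is

$$
\mathcal P_K(\psi)=\sup_{\varepsilon>0}\ \limsup_{r\to\infty}\ \sup_{T\ge r}\ \sup_{e_1,\dots,e_T}\ \frac{\mathrm{MSFE}_T}{H(m+\varepsilon)},
$$

where the last supremum is over errors satisfying Assumption 1.

## 3 Guarantees for Inverse-MSE Combination

Table 1 summarizes the results for common memories.

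| Memory | Shape $\psi(s)$ | Price $\mathcal P_K(\psi)$ |
|---|---|---|
| Exponential discounting | $\exp(-s)$ | $1$ |
| Polynomial discounting | $(1+s)^{-2}$ | $1$ |
| Flat with exponential tail, $\lambda\ge1$ | $\min\{1,\exp(\lambda-1-\lambda s)\}$ | $\sim\frac14\log\min\{K,\lambda\}$ |
| Gaussian | $\exp(-\pi s^2/4)$ | $\sim\frac14\log K$ |
| Bartlett window | $(1-s/2)_+$ | $\sim\frac14\log K$ |
| Rolling window | $\mathbf 1\{s\le1\}$ | $\sim\frac14\log K$ |

*Table 1: Worst-case ratio of the combined MSFE to the harmonic mean of the experts' MSFEs.*

### 3.1 Bounds for Log-Convex Memory

If the weights could be set proportional to $1/m$ in hindsight, Jensen's inequality would bound the MSFE by $H(m)$. Our first result shows that the online rule does as well, whatever the order in which the errors arrive.

**Theorem 3.1.** *Let Assumption 1 hold and let $T\ge1$.*

**(i)** *For every log-convex kernel,*
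$$
\mathrm{MSFE}_T\le H(m+\varepsilon)+\frac{2B}{s_T}\Big(1+\log\frac{Bs_T}{\varepsilon}\Big).
$$

**(ii)** *For $\kappa_j=\delta^j$ with $0<\delta\le1$,*
$$
\mathrm{MSFE}_T\le H(m+\varepsilon)+B(1-\delta)+\frac BT\Big(1+\log\frac{BT}{\varepsilon}\Big).
$$

**(iii)** *For the expanding window and every $\mu\in(0,1]^K$, there are error sequences, one for each $T$, such that $m\to\mu$ and*
$$
\lim_{\varepsilon\to0}\lim_{T\to\infty}\mathrm{MSFE}_T=H(\mu).
$$

**Remark 3.1.** Since $H(m+\varepsilon)\le H(m)+K\varepsilon$ and the remainders are logarithmic in $1/\varepsilon$, the regularizer can be taken very small.

**Remark 3.2.** Rule (1) is itself a form of Follow-the-Leader. It minimizes over the simplex the kernel-weighted past sum of the surrogate losses $K\sum_k(\omega^{(k)})^2(\ell_t^{(k)}+\varepsilon)$. These dominate $(\omega^\top e_t)^2$, and the minimal value is a harmonic mean.

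### 3.2 Bounds for Faster Forgetting

We measure the speed of forgetting by the largest decay rate and the tail decay rate,

$$
\lambda_+(\psi)=\inf\{\lambda>0:\ \psi(s+u)\ge \exp(-\lambda u)\psi(s)\ \text{ for all } s,u\ge0\},
$$

$$
\lambda_-(\psi)=\limsup_{s\to\infty}\frac1s\log\frac1{\psi(s)} .
$$

They satisfy $\lambda_-\le\lambda_+$, and both are infinite for a finite window.

**Theorem 3.2.** *Let $K\ge2$ and let $\psi$ be any shape.*

**(i)** *If $\Lambda\ge100$ and $\Lambda\ge\min\{K,\lambda_+(\psi)\}$, then*
$$
\mathcal P_K(\psi)\le\tfrac14\log\Lambda+C\sqrt{\log\Lambda\,\log\log\Lambda}.
$$

**(ii)** *If $100\le\Lambda\le\min\{K,\lambda_-(\psi)\}$, then*
$$
\mathcal P_K(\psi)\ge\tfrac14\,\psi(2/\log\Lambda)\log\Lambda-C\log\log\Lambda .
$$

**Corollary 3.1.** *Let $\psi$ be a shape.*

**(i)** *If $\psi$ is log-convex, then $\mathcal P_K(\psi)=1$ for every $K$.*

**(ii)** *If $\psi$ is log-concave, then $\lambda_-=\lambda_+=:\lambda$ and*
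$$
\mathcal P_K(\psi)=\big(\tfrac14+o(1)\big)\log\min\{K,\lambda\}
$$
*as $\min\{K,\lambda\}\to\infty$, uniformly in $K$ and $\psi$. Moreover, $\sup_K\mathcal P_K(\psi)<\infty$ if and only if $\lambda<\infty$.*

**(iii)** *If $\lambda_-(\psi)=\infty$, in particular if $\psi$ has bounded support, then $\mathcal P_K(\psi)\sim\frac14\log K$ as $K\to\infty$.*

**Remark 3.3.** The mechanism is as follows. Fast forgetting lets an expert pass quickly from a very bad record to an almost clean one. If experts are cleared one after another and then start to err, the $j$th most recently cleared one has weight proportional to $1/j$, which produces the logarithm. When the erring experts hold total weight $W$, the normalized loss is proportional to $W(1-W)$, which produces the constant $\frac14$.

### 3.3 Rolling Windows under Weak Dependence

One might hope that stationarity and mixing rule out the worst case. For RollMSE they do not.

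**Theorem 3.3.** *Let $K\ge100$ and $\varepsilon\le K^{-2}$. There is a positive integer $r_0<K$ with the following property. For every window length $r$ divisible by $r_0$, there is a strictly stationary, geometrically $\varphi$-mixing process $\{e_t\}$ in $[0,1]^K$ whose $K$ coordinate processes have the same law and for which RollMSE satisfies*

$$
\mathbb E\big[\bar e_t^{\,2}\big]\ge\big(\tfrac14\log K-C\log\log K\big)\,\mathbb E\big[\ell_t^{(k)}\big]\qquad\text{for all }k\in[K],\ t>r .
$$

On the same process, the MSFE of simple averaging is at most that of a single expert. By Theorem 3.1, so is the MSFE of the discounted rule, up to its remainder.

### 3.4 Inverse-MSE Weighting versus Averaging

Regret analysis uses the forecaster's loss $\overline L_T=\sum_{t\le T}\omega_t^\top\ell_t$ in place of the loss of the combined forecast. Simple averaging has $\overline L_T/T=\langle m\rangle$. In this subsection the losses $\ell_t\in[0,1]^K$ need not be squared errors.

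**Theorem 3.4.** *Let the weights be given by (1).*

**(i)** *For every log-convex kernel,*
$$
\frac{\overline L_T}T\le G(m+\varepsilon)-\varepsilon+\frac{B^2}{\varepsilon T}\sum_{t=1}^T\frac1{s_t}.
$$

**(ii)** *For every shape and every $K\ge2$,*
$$
\sup_{\varepsilon>0}\ \limsup_{r\to\infty}\ \sup_{T\ge r}\ \sup_{\ell_1,\dots,\ell_T}\frac{\overline L_T/T}{\langle m\rangle+\varepsilon}\le\frac{K\log K}{K-1},
$$
*with equality for the rolling window.*

Since $G(m+\varepsilon)-\varepsilon\le\langle m\rangle$, a long log-convex memory never loses to averaging by more than a vanishing amount. A long rolling window can lose a factor $2\log2\approx1.39$ with two experts, and about $6.9$ with $K=1000$.

## 4 Conclusion

Inverse-MSE weighting has a guarantee that needs no stochastic model: it matches the harmonic mean of the experts' MSFEs. Exponential or slower log-convex forgetting preserves this guarantee for any ensemble size. Faster forgetting costs a logarithmic factor, and the rolling window is asymptotically the most expensive nonincreasing memory. This gives a reason to prefer discounting to rolling windows in large ensembles.

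These are worst-case statements, and they do not imply that RollMSE performs badly on a particular data set. The second-order terms in Theorem 3.2 do not match. For shapes outside the three classes of Corollary 3.1, we obtain only upper and lower bounds on the price.

---

# Appendix

Throughout, we use the vectors

$$
a_t=\ell_t+\varepsilon\in[\varepsilon,B]^K,\qquad M_t=\sum_{j=1}^{t-1}\kappa_ja_{t-j},\qquad N_t=M_t+a_t,\qquad A=\sum_{t=1}^Ta_t .
$$

We call $M_t^{(k)}$ the *record* of expert $k$. Note that $A=T(m+\varepsilon)$ and $\varepsilon s_t\le N_t\le Bs_t$. For $t\ge2$, rule (1) reads $\omega_t=H(M_t)/(KM_t)$, so that

$$
\bar e_t=H(M_t)\,\langle e_t/M_t\rangle. \tag{2}
$$

For $\eta\in(0,1]$, let $t_0\ge2$ be the first $t$ with $\varepsilon(s_t-1)\ge B/\eta$, and let $t_0=\infty$ if there is none. Then

$$
a_t\le\eta M_t\qquad\text{for all }t\ge t_0. \tag{3}
$$

If $\kappa_j=\psi(j/r)$ with $\psi,\varepsilon,\eta$ fixed, then $t_0$ stays bounded as $r\to\infty$, because $\psi(0+)=1$.

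## A Technical Results

### A.1 Log-Convex Kernels

**Lemma A.1 (Kaluza, 1928).** *If $(\kappa_n)_{n\ge0}$ is positive and log-convex with $\kappa_0=1$, then there are $f_j\ge0$ such that $\kappa_n=\sum_{j=1}^nf_j\kappa_{n-j}$ for all $n\ge1$.*

A log-convex kernel is positive, so the lemma applies. For $0<z<1$ we have $1-\sum_jf_jz^j=1/\sum_j\kappa_jz^j>0$, and hence $\sum_jf_j\le1$. The numbers $c_n=1-\sum_{j=1}^nf_j$, $n\ge0$, are therefore nonnegative and nonincreasing.

**Lemma A.2.** *Let $\kappa$ be a log-convex kernel and $\Phi\in\{H,G\}$. Then*

$$
\Phi(M_t)\ge\sum_{j=1}^{t-1}f_j\Phi(N_{t-j}),\qquad
\sum_{t=1}^T\big(\Phi(N_t)-\Phi(M_t)\big)\le\Phi(A),\qquad
\sum_{n=0}^{T-1}c_n\le\frac{2T}{s_T}.
$$

**Proof.** Lemma A.1 gives $M_t=\sum_{j=1}^{t-1}f_jN_{t-j}$, and the first claim follows from superadditivity and homogeneity. Summing $a_t=N_t-M_t$ over $t$ gives

$$
A=\sum_{t=1}^Tc_{T-t}N_t. \tag{4}
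$$

By the first claim, the sum in the second is at most $\sum_tc_{T-t}\Phi(N_t)$, which is at most $\Phi(A)$ by (4). Finally, identity (4) for the sequence $a_t\equiv1$ and horizon $2T$ gives $2T=\sum_{n<2T}c_ns_{2T-n}\ge s_T\sum_{n<T}c_n$. ∎

### A.2 A Maximal Inequality

**Lemma A.3.** *Let $\kappa$ be any kernel and let $b_1,\dots,b_T>0$. Put $\theta_t=\sum_{j=1}^{t-1}\kappa_jb_{t-j}$ and $\beta=\sum_{t\le T}b_t$. For every $k\in[K]$ and every nonincreasing $F:(0,\infty)\to[0,\infty)$,*

$$
\sum_{t=t_0}^TF\big(M_t^{(k)}/\theta_t\big)\,a_t^{(k)}\le(1+\eta)\,\beta\int_0^{A^{(k)}/\beta}F(z)\,dz .
$$

**Proof.** We drop the index $k$. Fix $z>0$, let $z'=(1+\eta)z$, and let $E_z=\{t\in[t_0,T]:M_t\le z\theta_t\}$. For $t\in E_z$, inequality (3) gives $N_t\le z'\theta_t$, so

$$
\sum_{j=0}^{t-1}\kappa_j\,(a_{t-j}-z'b_{t-j})\le0 .
$$

Since $\kappa$ is nonincreasing with $\kappa_0=1$, the left side is a convex combination of the sums $\sum_{s=u}^t(a_s-z'b_s)$, $u\in[t]$. Hence some interval $I_t$ with right endpoint $t$ satisfies $\sum_{I_t}a_s\le z'\sum_{I_t}b_s$.

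Select $I_t$ for the largest $t\in E_z$, then for the largest element of $E_z$ not yet covered, and so on. The selected intervals are disjoint and cover $E_z$. Together with the trivial bound $A$, this gives

$$
\sum_{t\in E_z}a_t\le(1+\eta)\,\beta\min\{z,A/\beta\}.
$$

For $v>0$ let $z_v=\sup\{z:F(z)>v\}$, with $\sup\emptyset=0$. Writing $F=\int_0^\infty\mathbf 1\{F>v\}\,dv$, the sum in the lemma is at most $(1+\eta)\beta\int_0^\infty\min\{z_v,A/\beta\}\,dv$. The last integral equals $\int_0^{A/\beta}F$. ∎

### A.3 Reduction to Continuous Time

**Lemma A.4.** *Let $\psi$ be a shape, $\varepsilon>0$ and $S\ge1$, and let $e:[0,S]\to\mathbb R^K$ be a step function. Define*

$$
M(u)=\int_0^u\psi(u-v)\big(e(v)^2+\varepsilon\big)\,dv,\qquad \bar e(u)=H(M(u))\,\langle e(u)/M(u)\rangle .
$$

*Then $\mathcal P_K(\psi)\ge\int_0^S\bar e^{\,2}\big/H\big(\int_0^S(e^2+\varepsilon)\big)$.*

**Proof.** Multiplying $e$ by a constant and $\varepsilon$ by its square leaves the ratio unchanged, so we may assume $|e|\le1$. Take $T=\lfloor rS\rfloor$ and $e_t=e(t/r)$. The functions $\psi$ and $e$ are bounded and continuous almost everywhere. Bounded convergence therefore gives $M_{\lceil ru\rceil}/r\to M(u)>0$ for $0<u<S$, and so $\bar e_{\lceil ru\rceil}\to\bar e(u)$ for almost every $u$. A second application shows that the ratio in Definition 2.1 converges to the stated one. ∎

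## B Proofs

### B.1 Harmonic-Mean Bounds

**Proof of Theorem 3.1.** Put $h_t=H(N_t)$. For $t\ge2$, (2) and the Cauchy–Schwarz inequality give

$$
\bar e_t^{\,2}\le H(M_t)^2\Big\langle\frac{e_t^2}{M_tN_t}\Big\rangle\Big\langle\frac{N_t}{M_t}\Big\rangle
\le H(M_t)^2\Big(\frac1{H(M_t)}-\frac1{h_t}\Big)\Big(1+\frac B{H(M_t)}\Big),
$$

where we used $e_t^2\le N_t-M_t\le B$. The right side equals $(H(M_t)+B)(1-H(M_t)/h_t)$. Since $H(M_t)\le h_t$,

$$
\bar e_t^{\,2}\le\big(h_t-H(M_t)\big)+B\Big(1-\frac{H(M_t)}{h_t}\Big). \tag{5}
$$

This also holds for $t=1$, where $M_1=0$. By Lemma A.2, the first terms sum to at most $H(A)=TH(m+\varepsilon)$.

For the second terms, let $g_t=\log(h_t/\varepsilon)\in[0,\log(Bs_T/\varepsilon)]$. Lemma A.2 and the inequality $1-x\le-\log x$ give

$$
1-\frac{H(M_t)}{h_t}\le c_{t-1}+\sum_{j=1}^{t-1}f_j\Big(1-\frac{h_{t-j}}{h_t}\Big)\le c_{t-1}+\sum_{j=1}^{t-1}f_j(g_t-g_{t-j}).
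$$

After summation over $t$, the coefficient of $g_t$ is $c_{T-t}-c_{t-1}$. This is at most $c_{T-t}-c_{T-1}$, which is nonnegative. Hence

$$
\sum_{t=1}^T\bar e_t^{\,2}\le H(A)+B\sum_{n=0}^{T-1}c_n+B\log\frac{Bs_T}\varepsilon\sum_{n=0}^{T-1}(c_n-c_{T-1}). \tag{6}
$$

**Case (i).** Both sums on the right of (6) are at most $2T/s_T$, by Lemma A.2.

**Case (ii).** Here $c_0=1$ and $c_n=1-\delta$ for $n\ge1$. The two sums are at most $1+(1-\delta)T$ and $1$, respectively, and $s_T\le T$.

**Case (iii).** For $y\in(0,1]$ and $u\in[0,1]$, let $\rho_y(u)=(1+u(1/y-1))^{-1}\in(0,1]$. Then $\int_0^u\rho_y^2=u\rho_y(u)$, and in particular $\int_0^1\rho_y^2=y$. Set $e_t^{(k)}=\rho_{\mu^{(k)}}(t/T)$, so that $m\to\mu$.

As $T\to\infty$ with $t/T\to u>0$, the weights become proportional to $(\rho_{\mu^{(k)}}(u)+\varepsilon)^{-1}$. As $\varepsilon\to0$, the combined error then tends to the harmonic mean of the numbers $\rho_{\mu^{(k)}}(u)$. Because $1/\rho_y(u)$ is affine in $1/y$, this harmonic mean is $\rho_{H(\mu)}(u)$. By bounded convergence, the MSFE tends to $\int_0^1\rho_{H(\mu)}^2=H(\mu)$. ∎

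### B.2 Upper Bound on the Price

We first prove a finite-sample statement.

**Proposition B.1.** *Let $\Lambda\ge100$ and $\eta\in(0,1]$. Suppose that one of the following holds:*

**(a)** *$\kappa$ is any kernel and $\Lambda\ge K$;*

**(b)** *$\kappa_j=\psi(j/r)$ for a shape with $\lambda_+(\psi)\le\Lambda\le r$.*

*Then*
$$
\sum_{t=t_0}^T\bar e_t^{\,2}\le(1+\eta)\Big(\tfrac14\log\Lambda+C\sqrt{\log\Lambda\log\log\Lambda}\Big)H(A).
$$

**Proof.** We compare each record with a reference sequence chosen in hindsight. Let $p=H(A)/A$ and $b_t=\langle p^2a_t\rangle$, so that $\langle p\rangle=1$ and $\beta=\sum_tb_t=H(A)$. In the notation of Lemma A.3, $\theta_t=\langle p^2M_t\rangle$. Put $x_t=M_t/\theta_t$ and $S_t=\langle1/x_t\rangle$. Then

$$
\langle p^2x_t\rangle=1,\qquad H(M_t)=\theta_t/S_t,\qquad \bar e_t=\langle e_t/x_t\rangle/S_t .
$$

Set $\gamma=1/\log\Lambda<1/4$, $\xi=\gamma/\Lambda$ and $d_k=\min\{1,\gamma/p^{(k)}\}$. At time $t$, call expert $k$

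- *low* if $x_t^{(k)}\le\xi$,
- *middle* if $\xi<x_t^{(k)}\le d_k$,
- *high* otherwise.

Write $\bar e_t=\bar e_t^{\rm lo}+\bar e_t^{\rm mid}+\bar e_t^{\rm hi}$ for the corresponding parts of $\omega_t^\top e_t$. Unless stated otherwise, sums over $t$ run from $t_0$ to $T$.

**Middle experts.** Let $U_t=\langle\mathbf 1_{\rm mid}/x_t\rangle$. A middle expert has $p^{(k)}\le\gamma/x_t^{(k)}$, so $\langle\mathbf 1_{\rm mid}\,p\rangle\le\gamma U_t$. Applying $1/x\ge2p-p^2x$ to all other experts yields

$$
S_t\ge U_t+2(1-\gamma U_t)-1=1+(1-2\gamma)U_t. \tag{7}
$$

In particular, $S_t\ge1$ and $S_t^2\ge4(1-2\gamma)U_t$. By Cauchy–Schwarz,

$$
(\bar e_t^{\rm mid})^2\le\frac{U_t}{S_t^2}\big\langle\mathbf 1_{\rm mid}\,a_t/x_t\big\rangle\le\frac{\langle\mathbf 1_{\rm mid}\,a_t/x_t\rangle}{4(1-2\gamma)} .
$$

Lemma A.3 with $F(z)=\mathbf 1\{z\le1\}/\max\{z,\xi\}$ gives

$$
\sum_t(\bar e_t^{\rm mid})^2\le(1+\eta)\,\frac{1+\log(1/\xi)}{4(1-2\gamma)}\,H(A). \tag{8}
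$$

**High experts.** Let $q(z)=1/(z(1+z))$. By Cauchy–Schwarz and $S_t\ge1$,

$$
(\bar e_t^{\rm hi})^2\le\frac{\langle1+1/x_t\rangle}{S_t^2}\big\langle\mathbf 1_{\rm hi}\,q(x_t)a_t\big\rangle\le2\big\langle\mathbf 1_{\rm hi}\,q(x_t)a_t\big\rangle .
$$

Apply Lemma A.3 to expert $k$ with $F_k(z)=q(\max\{z,d_k\})$. We have

$$
\int_0^\infty F_k\le1+\log(1+1/d_k)\le1+\log(2+p^{(k)}/\gamma).
$$

Averaging over $k$ with Jensen's inequality gives

$$
\sum_t(\bar e_t^{\rm hi})^2\le2(1+\eta)\big(1+\log(2+\log\Lambda)\big)H(A). \tag{9}
$$

**Low experts, case (a).** We have $(\bar e_t^{\rm lo})^2\le\sum_k\mathbf 1\{x_t^{(k)}\le\xi\}a_t^{(k)}$. By Lemma A.3, the sum over $t$ is at most $(1+\eta)K\xi H(A)\le(1+\eta)H(A)$.

**Low experts, case (b).** Let $n=\lfloor r/\Lambda\rfloor\ge r/(2\Lambda)$. Then

$$
\kappa_{j+i}\ge\kappa_j/3\qquad\text{for all }j\ge0\text{ and }0\le i\le n, \tag{10}
$$

so the kernel acts like an expanding window over $n$ rounds. Split $[t_0,T]$ into consecutive blocks of $n$ rounds, the last possibly shorter. Fix a block $I$ starting at $t_1$, and define

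$$
Q_t=M_{t_1}+\sum_{s=t_1}^{t-1}a_s,\qquad\Theta_I=\max_{t\in I}\theta_t,\qquad\nu=3\xi\Theta_I\le\Theta_I .
$$

For $t\in I$, (10) gives $M_t\le Q_t\le3M_t$, and (3) gives $Q_{t+1}\le2Q_t$. The sets $J_t=\{k:Q_t^{(k)}\le\nu\}$ decrease with $t$, and $J_t$ contains all low experts. Put $V_t=\langle\mathbf 1_{J_t}/Q_t\rangle$. Then

$$
V_t-V_{t+1}\ge\tfrac12\big\langle\mathbf 1_{J_t}a_t/Q_t^2\big\rangle,\qquad
\langle\mathbf 1_{J_t}\rangle\le\min\{1,\nu V_t\},\qquad
H(M_t)\le\min\{\Theta_I,1/V_t\}.
$$

The last bound uses $S_t\ge1$ and $\langle1/M_t\rangle\ge V_t$. By (2) and Cauchy–Schwarz,

$$
(\bar e_t^{\rm lo})^2\le9H(M_t)^2\langle\mathbf 1_{J_t}\rangle\big\langle\mathbf 1_{J_t}a_t/Q_t^2\big\rangle\le18\,\zeta(V_t)(V_t-V_{t+1}),
$$

where $\zeta(v)=\min\{\nu\Theta_I,\ \nu/v,\ 1/v^2\}$. Both $\zeta$ and $t\mapsto V_t$ are nonincreasing, so

$$
\sum_{t\in I}(\bar e_t^{\rm lo})^2\le18\int_0^\infty\zeta=18\nu\Big(2+\log\frac{\Theta_I}\nu\Big)\le54\,\xi\Big(1+\log\frac1\xi\Big)\Theta_I .
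$$

It remains to sum $\Theta_I$ over blocks. Set $b_t=0$ for $t>T$, which defines $\theta_t$ for all $t$. Then $\sum_{t\ge1}\theta_t=H(A)\sum_{j\ge1}\kappa_j\le rH(A)$. Let $t_I\in I$ attain $\Theta_I$. By (10), $\theta_t\ge\Theta_I/3$ on $[t_I,t_I+n)$, and these intervals cover each round at most twice. Hence $\sum_I\Theta_I\le6rH(A)/n\le12\Lambda H(A)$. Since $\Lambda\xi(1+\log(1/\xi))\le2$, in both cases (a) and (b) we have

$$
\sum_t(\bar e_t^{\rm lo})^2\le36^2H(A). \tag{11}
$$

**Combined bound.** The fraction in (8) equals $\frac14\log\Lambda+O(\log\log\Lambda)$. The right sides of (9) and (11) are $O(\log\log\Lambda)H(A)$. Minkowski's inequality completes the proof. ∎

**Proof of Theorem 3.2(i).** Fix $\varepsilon$ and $\eta$. For all large $r$, Proposition B.1 applies and $t_0$ is bounded. The rounds before $t_0$ contribute at most $t_0$ to $\sum_t\bar e_t^{\,2}$, while $H(A)\ge\varepsilon r$. Let $r\to\infty$ and then $\eta\to0$. ∎

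### B.3 Lower Bound on the Price

**Proof of Theorem 3.2(ii).** We apply Lemma A.4 with $\varepsilon\le1$ and a shifted time origin. Put

$$
g=\log\Lambda,\qquad n=\lfloor\Lambda/g\rfloor,\qquad\tau=n/\Lambda\le1/g,\qquad k_0=\lfloor K/(n+1)\rfloor .
$$

Every shape is positive on $[0,1)$, because $\psi\le1$ and $\int\psi=1$.

**An age of fast forgetting.** Let $\Psi(u)=\int_u^{u+1}\psi$. The function $u\mapsto2^{\Lambda u}\Psi(u)$ is continuous, and it is positive on $[0,\tau]$. Its infimum over $[0,\infty)$ is zero, since $\Psi\le\psi$ and $\lambda_-\ge\Lambda>\Lambda\log2$. Let $u_*$ be the first point at which it equals half its minimum over $[0,\tau]$. Then $u_*>\tau$, $\Psi(u_*)>0$ and

$$
\Psi(u_*-v)\ge2^{\Lambda v}\Psi(u_*)\qquad\text{for }0\le v\le u_* . \tag{12}
$$

**The errors.** We work on $[-u_*-1,\tau]$. Form $n$ groups of $k_0$ identical experts, and call the remaining $K'\ge k_0$ experts *anchors*. Group $i\in[n]$ has release time $u_i=(i-1)/\Lambda$. All errors are zero except the following.

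- Group $i$ has squared error $g/\Psi(u_*)$ on $[u_i-u_*-1,\,u_i-u_*]$. This burst ends before time $0$.
- Group $i$ has error $\sqrt{g\Lambda}$ on $[u_i,\tau]$.
- Each anchor has a constant squared error on $[-\tau,0]$, with integral $K'/(k_0\psi(2\tau))$.

At time $u\ge0$, the burst of group $i$ contributes $g\Psi(u_*+u-u_i)/\Psi(u_*)$ to its record.

**The combined error.** Fix $u\in((i-1)/\Lambda,\,i/\Lambda)$, so that groups $1,\dots,i$ have been released. The $j$th most recently released group has record at most $g+jg+\varepsilon\le(j+2)g$. The reciprocal records of all released experts therefore sum to at least

$$
\frac{k_0}g\sum_{j=1}^i\frac1{j+2}\ge k_0U_i,\qquad U_i:=\frac{\log(1+i/3)}g .
$$

By (12), group $i+1+j$ has record at least $2^jg$ for $j\ge0$. The reciprocal records of the unreleased experts thus sum to at most $2k_0/g$. Each anchor has record at least $K'/k_0$, so the anchors contribute at most $k_0$. Only released experts have nonzero error at time $u$, and hence

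$$
\bar e(u)\ge\sqrt{g\Lambda}\ \frac{U_i}{U_i+1+2/g}.
$$

For $n/g\le i\le n$ we have $U_i=1+O(\log g/g)$. Each of these intervals has length $1/\Lambda$, so

$$
\int_0^\tau\bar e^{\,2}\ge n\Big(\frac g4-O(\log g)\Big),
$$

uniformly in $\varepsilon\le1$.

**The benchmark.** Keeping only the anchors in the sum of reciprocals gives

$$
\limsup_{\varepsilon\to0}H\Big(\int(e^2+\varepsilon)\Big)\le\frac K{k_0\psi(2\tau)} .
$$

Since $K\ge\Lambda$, we have $K/k_0=n(1+O(1/g))$. Moreover, $\psi(2\tau)\ge\psi(2/g)$. The claim follows from Lemma A.4. ∎

**Proof of Corollary 3.1.**

**Case (i).** The kernels $\psi(j/r)$ are log-convex, and $s_T\ge r\int_0^1\psi\to\infty$ for $T\ge r$. As $H(m+\varepsilon)\ge\varepsilon$, Theorem 3.1(i) gives $\mathcal P_K\le1$. The errors $e\equiv1$ give ratio $1/(1+\varepsilon)$, so $\mathcal P_K=1$.

**Case (ii).** The function $-\log\psi$ is convex and vanishes at $0$. Its asymptotic slope is the supremum of its slopes, so $\lambda_-=\lambda_+$. Let $0<s\le1/2$ and write $\psi(s)=\exp(-\alpha s)$. Convexity gives $\psi(u)\le\exp(-\alpha u)$ for $u\ge s$. Hence $1=\int\psi\le s+1/\alpha$, so $\alpha\le2$ and $\psi(s)\ge1-2s$. Both claims now follow from Theorem 3.2.

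**Case (iii).** Apply Theorem 3.2 with $\Lambda=K$ and use $\psi(0+)=1$. ∎

### B.4 Stationary Construction

**Proof of Theorem 3.3.** Let $g=\log K$, $n=\lfloor K/g^2\rfloor$ and $r_0=K-n-1$, and write $r=r_0d$. Define $E$ on $\mathbb Z/Kd\mathbb Z$ by

$$
E(i)=\begin{cases}g,&0\le i<nd,\\ K,&nd\le i<(n+1)d,\\ 0,&(n+1)d\le i<Kd.\end{cases}
$$

Let $X_t$ be the stationary walk on $\mathbb Z/Kd\mathbb Z$ that moves by $+1$ with probability $1-\pi$ and pauses otherwise. Choose $\pi\in(0,1)$ so small that $(1-\pi)^r\ge1-1/g$, and set

$$
e_t^{(k)}=\sqrt{E(X_t+kd)/K}.
$$

The chain is finite, irreducible and aperiodic, so $\{e_t\}$ is geometrically $\varphi$-mixing. By rotation invariance the coordinate processes have the same law, and

$$
K\,\mathbb E\big[\ell_t^{(k)}\big]=\frac{ng+K}K\le1+\frac1g. \tag{13}
$$

Fix $t>r$ and condition on there being no pause between $t-r$ and $t$. Then $X_t$ is still uniform. The experts occupy the phases $(j+\alpha)d$, $j=0,\dots,K-1$, with $\alpha$ uniform on $\{0,1/d,\dots,1-1/d\}$. The window of the expert in position $j$ consists of the phases in $[(j+\alpha-r_0)d,\,(j+\alpha)d)$. Let $R_j$ be its record multiplied by $K/d$. The regularizer contributes $K\varepsilon r_0\le1$ to $R_j$, and therefore

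$$
R_j\le g(j+2)\ \ (0\le j<n),\qquad R_j\ge K\ \ (n<j<K-1),\qquad R_{K-1}\ge K(1-\alpha).
$$

The experts with $j\le n$ have error at least $\sqrt{g/K}$, and the others have error zero. With $U=g^{-1}\sum_{j=0}^{n-1}(j+2)^{-1}=1+O(\log g/g)$, we obtain

$$
\sqrt K\,\bar e_t\ge\sqrt g\ \frac U{U+1+1/(K(1-\alpha))}.
$$

The event $\alpha\le1-1/g$ has probability at least $1-1/g$, and so does the absence of pauses. Hence $K\,\mathbb E[\bar e_t^{\,2}]\ge g/4-O(\log g)$. Comparison with (13) proves the theorem. ∎

### B.5 Comparison with Averaging

**Proof of Theorem 3.4.**

**Case (i).** For $t\ge2$, the inequalities $\exp(x)-1\ge x$, $\log(N_t/M_t)\ge a_t/N_t$ and $G\ge H$ give

$$
G(N_t)-G(M_t)\ge H(M_t)\Big\langle\frac{a_t}{N_t}\Big\rangle=\omega_t^\top\Big(a_t-\frac{a_t^2}{N_t}\Big)\ge\omega_t^\top a_t-\frac{B^2}{\varepsilon s_t}.
$$

The inequality between the outer terms also holds for $t=1$, where the right side is nonpositive. Sum over $t$, apply Lemma A.2, and use $\omega_t^\top a_t=\omega_t^\top\ell_t+\varepsilon$.

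**Case (ii), upper bound.** Fix $k$. Let $b_t=(K-1)^{-1}\sum_{j\ne k}a_t^{(j)}$, and define $\theta_t$ and $\beta_k=\sum_tb_t$ as in Lemma A.3. The harmonic mean of the other $K-1$ records is at most their arithmetic mean $\theta_t$. Thus

$$
\omega_t^{(k)}\le F\big(M_t^{(k)}/\theta_t\big),\qquad F(z)=\frac1{1+(K-1)z}.
$$

The function $z\mapsto\int_0^zF$ is concave, and $\sum_k\beta_k=\sum_kA^{(k)}$. Lemma A.3 and Jensen's inequality give

$$
\sum_{t=t_0}^T\omega_t^\top a_t\le(1+\eta)\sum_{k=1}^K\beta_k\int_0^{A^{(k)}/\beta_k}F\le(1+\eta)K\langle A\rangle\int_0^1F=(1+\eta)\frac{K\log K}{K-1}\langle A\rangle .
$$

The earlier rounds contribute at most $t_0$ to $\overline L_T$, while $\langle A\rangle\ge\varepsilon r$. Let $r\to\infty$ and then $\eta\to0$.

**Case (ii), equality.** Take the rolling window with $r=(2K-1)d$, and divide time into stages of $d$ rounds. Expert $k$ has loss $1$ in the stages congruent to $2k$ modulo $2K$, and loss $0$ otherwise. Then $\langle m\rangle\to1/(2K)$ as $T\to\infty$.

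After the first cycle, consider round $i+1$ of a stage in which expert $k$ errs, where $0\le i<d$. Its window contains $i$ unit losses, and every other expert's window contains $d$. With $\varepsilon'=(2K-1)\varepsilon$, its weight is $F((i/d+\varepsilon')/(1+\varepsilon'))$. Half of all stages are of this kind, and $F$ is decreasing, so

$$
\lim_{T\to\infty}\frac{\overline L_T}T\ge\frac12\int_0^1F\Big(\frac{z+\varepsilon'}{1+\varepsilon'}\Big)dz\qquad\text{for every }d.
$$

Dividing by $1/(2K)+\varepsilon$ and letting $\varepsilon\to0$ gives $K\int_0^1F=K\log K/(K-1)$. ∎
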